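# The Resonances of Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo with step size $h$ and $T$ leapfrog steps can fail to converge when its trajectories resonate with the target. For a Gaussian the failures can be listed. For a general smooth target it has been open whether they are even isolated. We prove a finiteness theorem in each tuning parameter. For fixed $T$ and any potential with Lipschitz gradient, every bounded interval contains only finitely many step sizes at which the sampler is not ergodic. There are finitely many in total if the potential is also strongly convex, and the same holds for posteriors of neural networks with standard smooth activations. For every fixed $h$ and any potential on $\mathbb R^d$ with locally Lipschitz gradient, at most $d$ prime values of $T$ fail, and this bound is attained. The first theorem comes from the discrete action: a resonance produces unbounded families of trajectories with constant action, which a change of step size destroys. The second is a dimension count.

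## 1 Introduction

**Resonance.** Hamiltonian Monte Carlo (HMC) samples a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by drawing a momentum, taking $T$ leapfrog steps of size $h$, and applying a Metropolis test [5, 18]. The target is invariant for every $h$ and $T$, but the chain need not converge to it. If the trajectory completes a whole number of half-periods in some Gaussian coordinate, the magnitude of that coordinate never changes. Mackenzie [15] and Neal [18] describe this failure and recommend randomizing the tuning parameters. For a Gaussian, at most $d(T-1)$ step sizes fail for each $T$, and at most $d$ prime lengths fail for each $h$. We ask whether failures are still finite in number when the dynamics is nonlinear.

**Prior work.** Cancès, Legoll and Stoltz [3] proved irreducibility for potentials bounded above, using a least-action argument. Livingstone et al. [13] take $T$ random and equal to one with positive probability, which reduces the question to the Langevin algorithm. Random durations are also studied in [1, 2]. For fixed $T$ and an $L$-Lipschitz gradient, Durmus, Moulines and Saksman [6, Theorem 2] prove ergodicity in two cases: when $|\nabla U(q)|=O(|q|^\beta)$ with $\beta<1$, and under a condition that forces $hT\le L^{-1/2}$. The first case excludes every strongly log-concave target, and the second excludes long trajectories. The closest result is that of Durmus et al. [7, Section 6], who obtain ergodicity for every $T$ and almost every $h$ when the target is a perturbation of a Gaussian. We assume no Gaussian structure, and our exceptional sets are locally finite.

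**The leapfrog action.** Put $\lambda=h^{-2}$. Leapfrog trajectories are the critical points, with endpoints held fixed, of the discrete action [16]

$$
S=\lambda E-\sum_{k=1}^{T-1}U(q_k),\qquad E=\frac12\sum_{k=0}^{T-1}|q_{k+1}-q_k|^2 .
$$

Up to scale and endpoint terms, $S$ is a sum of the edge couplings of Litman [12]. That paper expands the coupling at a partial critical point and constrains the curvature along gradient descent by balancing a bounded quantity against the sum of squared steps. We use a balance of the same kind to constrain $\lambda$.

**Contributions.** Section 2 shows that HMC is ergodic exactly when any two points are joined by a sequence of proposals. Section 3 proves, for every step size and without a growth assumption, that among any $d+1$ pairwise coprime lengths at least one is ergodic. Section 4 proves finiteness in the step size. Section 5 gives well-conditioned non-Gaussian targets on which HMC fails, in one case although it is ergodic on the Gaussian approximation at the mode. Complete proofs are in the appendices.

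## 2 The Leapfrog Action

Throughout, $U$ has a locally Lipschitz gradient. Statements about the Markov chain also assume that $e^{-U}$ is integrable. We take the mass matrix to be the identity, since a linear change of variables removes any constant one.

From the state $x$, HMC draws $p\sim\mathcal N(0,I)$, sets $q_0=x$ and $q_1=x+hp-\frac{h^2}{2}\nabla U(x)$, and iterates

$$
q_{k+1}+q_{k-1}=2q_k-h^2\nabla U(q_k). \tag{1}
$$

It accepts the proposal $q_T$ with probability $\min\{1,e^{-\Delta H}\}$, where $\Delta H$ is the change in $U(q)+|p|^2/2$. The resulting kernel $K_{h,T}$ preserves $\pi$, and its acceptance probability is positive and continuous in $(x,p)$.

We call $K_{h,T}$ *ergodic* if it is Lebesgue-irreducible and aperiodic, every compact set is small, and $\|K_{h,T}^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for almost every $x$. These are the guarantees of [6, Theorem 2].

Write $x\sim_Ty$ if a finite sequence of proposals leads from $x$ to $y$. The point $q_1$ is arbitrary and (1) is symmetric under time reversal, so this is an equivalence relation.

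**Theorem 2.1 (Reachability criterion).** *$K_{h,T}$ is ergodic if and only if $\sim_T$ has a single class.*

*Proof sketch.* If no family of proposal sequences had full rank, the reachable set would be null. A family of full rank gives a minorization. See Appendix B.

We parametrize trajectories by $(x,z,\lambda)$, where $z=q_1$. The quantities $S$, $E$ and

$$
Y=q_T,\qquad P=\lambda(q_T-q_{T-1})
$$

are locally Lipschitz functions of these parameters. Call $(x,\lambda)$ *resonant* if the image of $z\mapsto Y(x,z,\lambda)$ has Lebesgue measure zero, and define

$$
\mathcal R_T=\{h>0:\ (x,h^{-2})\text{ is resonant for some }x\}.
$$

**Proposition 2.2 (Resonance and the first variation).**

*(i) If $h\notin\mathcal R_T$, then $K_{h,T}$ is ergodic.*

*(ii) Suppose $(x_j,\lambda_j)$ is resonant for $U_j$, that $(x_j,\lambda_j)\to(x,\lambda)$ with $\lambda>0$, and that $\nabla U_j\to\nabla U$ locally uniformly. Then $(x,\lambda)$ is resonant for $U$.*

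*(iii) For two parameter triples at distance $\delta$ in a compact subset of $\mathbb R^{2d}\times(0,\infty)$,*

$$
S'-S=P\cdot(Y'-Y)-\lambda(z-x)\cdot(x'-x)+E\,(\lambda'-\lambda)+O(\delta^2). \tag{2}
$$

*Proof sketch.* A nonresonant proposal map covers a ball, and so do its small perturbations. In (2), the interior derivatives of the action vanish. See Appendix A.

## 3 Why Only $d$ Primes Can Fail

We first fix the step size. Along a solution of (1), the $\sim_T$-class of $q_k$ depends only on $k$ modulo $T$. Classes for coprime lengths can therefore be varied independently, and $\mathbb R^d$ has room for only $d$ independent variations.

**Theorem 3.1 (Finiteness in the trajectory length).** *Fix any $h>0$. Among any $d+1$ pairwise coprime positive integers there is a $T$ for which $K_{h,T}$ is ergodic. In particular, at most $d$ primes fail. Conversely, any $d$ primes fail simultaneously for some Gaussian target.*

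*Proof sketch.* If all $d+1$ lengths failed, the Chinese remainder theorem would give a continuous map $[0,1]^{d+1}\to\mathbb R^d$ separating every pair of opposite faces. Lebesgue's covering theorem forbids this. See Appendix A.

## 4 The Isolation of Resonant Step Sizes

**The shape of a resonance.** Now fix $T$. For given $(x,\lambda)$, write $\Phi(z)=(Y(z),P(z))$ and $\Lambda=\Phi(\mathbb R^d)$. A subset of $\mathbb R^{2d}$ is *vertical over $y$* if it lies in $\{y\}\times\mathbb R^d$. A vertical subset of $\Lambda$ represents trajectories that share both endpoints.

**Proposition 4.1 (Shape of a resonance).** *Let $(x,\lambda)$ be resonant.*

*(i) Every point of $\Lambda$ starts a vertical polygonal path in $\Lambda$ with at most $d$ pieces, the last of which is a half-line. The action is constant on this path.*

*(ii) There is a point $z_0$ with the following property. If a vertical polygonal path in $\Lambda$ joins $\Phi(z_0)$ to $\Phi(z')$, and $z_j\to z'$, then*

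$$
S(z_j)-S(z_0)=P(z')\cdot\bigl(Y(z_j)-Y(z_0)\bigr)+o\bigl(|Y(z_j)-Y(z_0)|\bigr). \tag{3}
$$

*Proof sketch.* By (2), $\Lambda$ is a Lipschitz Lagrangian manifold. Where $DY$ has rank $r$, it is ruled by vertical $(d-r)$-planes, which end only where the rank rises. See Appendix C.

**Why the step size is pinned.** Changing $\lambda$ changes the action at rate $E$. Moving the endpoints changes it at rate $O(\sqrt E)$. On an unbounded family of trajectories these effects cannot cancel.

**Theorem 4.2 (Pinning of the step size).** *Suppose $(x_j,\lambda_j)$ are resonant and converge to $(x,\lambda)$, with $\lambda>0$ and $\lambda_j\ne\lambda$. Then*

$$
\frac{|x_j-x|}{|\lambda_j-\lambda|}\longrightarrow\infty .
$$

*In particular, the resonant values of $\lambda$ at a fixed $x$ have no accumulation point in $(0,\infty)$.*

*Proof sketch.* If the ratio stayed bounded, (2) and (3) would give $E\le C(1+\sqrt E)$ along an unbounded path. See Appendix A.

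**From one point to all points.** Different step sizes may resonate at different points. Rescaling space moves all these points to the origin, where Theorem 4.2 applies to a limiting potential. This limit need not be twice differentiable even when $U$ is analytic, so we need Proposition 4.1 at Lipschitz regularity.

**Theorem 4.3 (Finiteness in the step size).** *Let $\nabla U$ be Lipschitz and let $T\ge1$. Then $\mathcal R_T$ has finitely many points in every bounded interval, and $K_{h,T}$ is ergodic for every $h\notin\mathcal R_T$. If $U$ is also strongly convex, then $\mathcal R_T$ is finite.*

*Proof sketch.* Pass to a limit of $R^{-1}\nabla U(R\,\cdot)$ as $R\to\infty$ and use Proposition 2.2(ii). See Appendix A.

Neural network posteriors generally lack a globally Lipschitz gradient. For them, definability replaces rescaling.

**Corollary 4.4 (Neural network posteriors).** *If $U$ is definable in an o-minimal expansion of the real field, then $\mathcal R_T$ is finite. If $U$ is also real analytic and $h\notin\mathcal R_T$, then HMC converges in total variation from every starting point.*

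*This covers networks with tanh, sigmoid, softplus or SiLU activations, squared or cross-entropy loss, and a Gaussian prior. For these, $|\mathcal R_T|$ is bounded in terms of the architecture, the sample size and $T$ alone.*

*Proof sketch.* Infinitely many resonances would give a differentiable resonant curve $\lambda\mapsto x(\lambda)$, contrary to Theorem 4.2. See Appendix A.

## 5 Resonance Beyond the Gaussian

Nonlinearity does not by itself remove resonances, and the curvature at the mode does not locate them.

**Proposition 5.1 (Nonlinear resonances).** *Let $d=1$ and $h=1$. Each of the following occurs for a non-quadratic, analytic, strongly convex potential with $\sup U''/\inf U''\le2$.*

*(i) With $T=5$, the chain never moves.*

*(ii) With $T=3$, the chain never crosses the origin, although HMC with the same parameters is ergodic on the Gaussian approximation at the mode.*

*Proof sketch.* The first example is Lyness's five-cycle [14] in logarithmic coordinates. The second is built from a decreasing involution. See Appendix A.

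## 6 Conclusion

Two features of the Gaussian case persist for nonlinear targets. Under a Lipschitz gradient, the failing step sizes are locally finite at every trajectory length. Under a locally Lipschitz gradient, at most $d$ prime lengths fail at every step size.

**Limitations and future directions.** The results give no mixing rate, and convergence can be slow near a resonance. Outside Corollary 4.4, convergence is proved from almost every starting point. Discontinuous gradients, such as those of ReLU networks, are not covered. A Gaussian can have $d(T-1)$ failing step sizes, and we do not know whether any target has more.

## Appendix A. Proofs from the Main Text

Theorem 2.1 and Proposition 4.1 are proved in Appendices B and C. The remaining proofs are here. We use Rademacher's theorem, the area and coarea formulas [9, §3.2], and the following consequence of Brouwer degree.

**(D)** If a continuous map $f:\mathbb R^d\to\mathbb R^d$ has an invertible derivative at a point, there are a closed ball $B_0$ around that point and a ball $B$ such that $g(B_0)\supset B$ for every continuous $g$ sufficiently close to $f$ uniformly on $B_0$.

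**Proof of Proposition 2.2.** If $(x,\lambda)$ is not resonant, the area formula gives a point where $D_zY$ is invertible. By (D), the proposal map covers a fixed ball for all nearby $(x',\lambda')$. The same holds after a small locally uniform change of $\nabla U$. This proves (ii).

It also shows that all points near $x$ are equivalent to $x$. If $h\notin\mathcal R_T$, every class is therefore open. Since $\mathbb R^d$ is connected, there is one class, and Theorem 2.1 gives (i).

As a function of $(q_0,\dots,q_T,\lambda)$, the action has a locally Lipschitz gradient. On a solution of (1), its derivatives in $q_1,\dots,q_{T-1}$ vanish. Its derivatives in $q_T$, $q_0$ and $\lambda$ are $P$, $-\lambda(z-x)$ and $E$. Taylor's formula gives (iii). ∎

**Proof of Theorem 3.1.** Suppose $T_0,\dots,T_d$ are pairwise coprime and all fail. By Theorem 2.1, choose $a_i\not\sim_{T_i}b_i$. Choose positive integers $k_i$ with $k_i\equiv1\pmod{T_i}$ and $k_i\equiv0\pmod{T_j}$ for $j\ne i$. Let $q_k(a,b)$ solve (1) with $q_0=a$ and $q_1=b$. Then

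$$
q_{k_i}(a,b)\sim_{T_i}b,\qquad q_{k_i}(a,b)\sim_{T_j}a\quad(j\ne i).
$$

For $t\in[0,1]^{d+1}$, define

$$
\gamma_i=(1-t_i)a_i+t_ib_i,\qquad c_0=\gamma_0,\qquad c_i=q_{k_i}(c_{i-1},\gamma_i)\quad(1\le i\le d).
$$

The map $c=c_d$ is continuous, and $c(t)\sim_{T_i}\gamma_i$ for every $i$. The images of the faces $\{t_i=0\}$ and $\{t_i=1\}$ lie in different $\sim_{T_i}$-classes. They are compact, so they are at positive distance.

The compact set $c([0,1]^{d+1})\subset\mathbb R^d$ has arbitrarily fine finite closed covers in which each point belongs to at most $d+1$ members. Pulling back a sufficiently fine one gives a closed cover of the cube, of multiplicity at most $d+1$, in which no member meets two opposite faces. Lebesgue's covering theorem [11, Chapter IV] states that a finite closed cover of $[0,1]^{d+1}$ with this last property has multiplicity at least $d+2$. This is a contradiction.

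For sharpness, given primes $T_1,\dots,T_d$, take a centered Gaussian whose $i$th precision eigenvalue is $4h^{-2}\sin^2(\pi/2T_i)$. In that coordinate, (1) reads $q_{k+1}+q_{k-1}=2\cos(\pi/T_i)q_k$. Hence $q_{T_i}=-q_0$, and the chain preserves the magnitude of the coordinate. ∎

**Proof of Theorem 4.2.** Put $\varepsilon_j=\lambda_j-\lambda$, and suppose $|x_j-x|=O(|\varepsilon_j|)$ along a subsequence. A subscript $j$ on $\Phi,Y,S,\Lambda$ refers to $(x_j,\lambda_j)$. Without a subscript they refer to $(x,\lambda)$, which is resonant by Proposition 2.2(ii).

Take $z_0$ from Proposition 4.1(ii), and set

$$
y=Y(z_0),\quad s=S(z_0),\quad y_j=Y_j(z_0),\quad s_j=S_j(z_0).
$$

By local Lipschitz continuity, we may pass to a subsequence on which

$$
(x_j-x,\ y_j-y,\ s_j-s)/\varepsilon_j\longrightarrow(\dot x,\dot y,\dot s).
$$

Proposition 4.1(i) gives a unit-speed polygonal path $(y_j,p_j(t))$, $t\ge0$, in $\Lambda_j$. It starts at $\Phi_j(z_0)$, has at most $d$ pieces, and has constant action $s_j$. Pass to a subsequence on which the number of pieces is constant, the directions converge, and the break times converge in $[0,\infty]$. The paths then converge to a unit-speed polygonal path $(y,p(t))$ with at most $d$ pieces. In particular, $|p(t)|\to\infty$.

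Fix $t$ and let $z_j=\Phi_j^{-1}(y_j,p_j(t))$. Running (1) backwards shows that $z_j\to z(t)$, where $\Phi(z(t))=(y,p(t))$. So the limiting path lies in $\Lambda$. Applying (2) to $(x,z_j,\lambda)$ and $(x_j,z_j,\lambda_j)$ gives

$$
s_j-S(z_j)=P(z_j)\cdot(y_j-Y(z_j))-\lambda(z_j-x)\cdot(x_j-x)+\varepsilon_jE(z_j)+O(\varepsilon_j^2).
$$

Both $y_j-Y(z_j)=Y_j(z_j)-Y(z_j)$ and $y_j-y$ are $O(|\varepsilon_j|)$. Hence (3) gives

$$
S(z_j)-s=p(t)\cdot(Y(z_j)-y)+o(|\varepsilon_j|).
$$

Add these identities, use $P(z_j)\to p(t)$, and divide by $\varepsilon_j$. In the limit,

$$
E(z(t))=\dot s-p(t)\cdot\dot y+\lambda(z(t)-x)\cdot\dot x .
$$

Both $|p(t)|$ and $\lambda|z(t)-x|$ are at most $\lambda\sqrt{2E(z(t))}$. Since $\dot x,\dot y,\dot s$ do not depend on $t$, the identity bounds $E(z(t))$ uniformly in $t$. This contradicts $|p(t)|\to\infty$. ∎

**Proof of Theorem 4.3.** For $T=1$ we have $Y=z$, so $\mathcal R_1$ is empty. Let $T\ge2$, let $L$ be a Lipschitz constant of $\nabla U$, and put

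$$
U_R(q)=R^{-2}\bigl(U(Rq)-U(0)\bigr).
$$

Each $\nabla U_R$ is $L$-Lipschitz, and $\nabla U_R(0)\to0$ as $R\to\infty$. By Arzelà–Ascoli, along some sequence $R\to\infty$ the functions and their gradients converge locally uniformly to a function $U_\infty$ and its $L$-Lipschitz gradient. This sequence does not depend on $h$.

If $(q_k)$ solves (1) for $U$, then $(q_k/R)$ solves it for $U_R$ with the same $h$. So if $(x,\lambda)$ is resonant for $U$, then $(x/R,\lambda)$ is resonant for $U_R$. By Proposition 2.2(ii), $(0,\lambda)$ is resonant for $U_\infty$. Theorem 4.2 needs no integrability and applies to $U_\infty$. Thus $\mathcal R_T$ has no accumulation point in $(0,\infty)$.

With the endpoints fixed, the Hessian of $E$ has eigenvalues $4\sin^2(i\pi/2T)$ for $1\le i<T$. The action is therefore strongly convex in the interior points when $h^2L<4\sin^2(\pi/2T)$. If $U$ is $\mu$-strongly convex, the action is strongly concave when $h^2\mu>4\cos^2(\pi/2T)$. In either case it has a critical point for every pair of endpoints, so $Y(x,\cdot,\lambda)$ is onto and $h\notin\mathcal R_T$. This gives both finiteness claims. Ergodicity follows from Proposition 2.2(i). ∎

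**Proof of Corollary 4.4.** We use three properties of o-minimal expansions of the real field [4, Chapters 3, 6, 7]:

- A definable subset of $\mathbb R$ is a finite union of points and intervals, whose number is bounded in any definable family.
- A definable family of nonempty sets has a definable selection.
- A definable curve is differentiable outside a finite set.

By (D), resonance is equivalent to the image of $Y$ having empty interior, which is a definable condition. If $\mathcal R_T$ were infinite, there would be a definable curve of resonant pairs $(x(\lambda),\lambda)$ over an interval. Any point where this curve is differentiable contradicts Theorem 4.2.

If $U$ is analytic and $h\notin\mathcal R_T$, then for every $x$ the analytic function $\det D_zY$ is not identically zero, so it is nonzero almost everywhere. The proposal therefore has a density. The chain stays at $x$ for an almost surely finite time and then moves to a point whose law has a density. Convergence from almost every point now gives convergence from $x$.

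The listed network potentials are analytic, and $e^{-U}$ is integrable because the loss is nonnegative. They form a family, parametrized by the data and the prior, that is definable in the real exponential field. This field is o-minimal [21], and the first property gives the uniform bound. ∎

**Proof of Proposition 5.1.** (i) Let $U'(q)=2q-\log(1+e^q)$, so that $1<U''<2$. With $u_k=e^{q_k}$, equation (1) becomes $u_{k+1}u_{k-1}=1+u_k$. Its solution is

$$
a,\quad b,\quad\frac{1+b}{a},\quad\frac{1+a+b}{ab},\quad\frac{1+a}{b},\quad a,\ \dots
$$

Thus $q_5=q_0$ for every momentum.

(ii) Let $\psi(u)=4u+\cos u$ and $g(q)=\psi(-\psi^{-1}(q))$. This is an analytic decreasing involution, with

$$
g'(\psi(u))=-\frac{4+\sin u}{4-\sin u}.
$$

Set $U'(q)=2q-g(q)$, so that $13/5\le U''\le11/3$. Then $q_3=g(g(q_1)-q_0)-q_1$, which has the sign of $q_0$.

The mode is $\psi(u)$, where $12u+\cos u=0$. There $\sin u\ne0$, so the curvature $a$ at the mode is neither $1$ nor $3$. For a Gaussian of curvature $a$, we have $\partial q_3/\partial q_1=(2-a)^2-1\ne0$, and Proposition 2.2(i) applies. ∎

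## Appendix B. From Reachability to Ergodicity

This appendix proves Theorem 2.1. For smooth systems, the passage from controllability to irreducibility is classical [17, Chapter 7]. The maximal-rank argument below is a Lipschitz version of the one behind the orbit theorem [20].

Every class is σ-compact and absorbing. If the chain is Lebesgue-irreducible, each class has full measure, so there is only one. For the converse, assume there is one class. Write $K=K_{h,T}$, and let $X_n(x,\mathbf p)$ be the position after $n$ accepted proposals with momenta $\mathbf p\in\mathbb R^{nd}$.

**A point that proposes itself.** For odd $T$, choose a solution of (1) with $q_{(T-1)/2}=q_{(T+1)/2}$. For even $T$, choose one with $q_{T/2\pm1}=q_{T/2}-\frac{h^2}{2}\nabla U(q_{T/2})$. In both cases $q_k=q_{T-k}$ by uniqueness. So $x_*=q_0$ proposes itself.

**A family of full rank.** Let $\Psi$ be the $T$-step leapfrog map on position and momentum, and let $\tau_v(q,p)=(q,p+v)$. These are homeomorphisms of $\mathbb R^{2d}$ that are locally Lipschitz together with their inverses. A *word* is a family

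$$
W_t=\tau_{v_n}\Psi^{\pm1}\cdots\tau_{v_1}\Psi^{\pm1}\tau_{v_0},\qquad t=(v_0,\dots,v_n).
$$

Since there is one class, words act transitively on $\mathbb R^{2d}$. Call a map $u\mapsto W_{t(u)}(x_*,0)$ *admissible* if $t(u)$ is affine. Let $r$ be the largest rank of an admissible map at a point of differentiability. Momentum translations show that $r\ge d$. We claim that $r=2d$.

By restricting the domain, take an admissible $f:\mathbb R^r\to\mathbb R^{2d}$ with $Df(0)$ injective. Choose a closed ball $B_1$ around $0$ on which

$$
|f(u)-f(0)-Df(0)u|\le\tfrac12|Df(0)u| .
$$

Let $M=f_\#[B_1]$ be the push-forward current. Its support contains $f(0)$. Indeed, if $\Pi$ is the orthogonal projection onto the range of $Df(0)$, then $\Pi f$ has degree $\pm1$ near $\Pi f(0)$, and $0$ is the only preimage of that value in $B_1$.

Fix a word $W$ and a parameter $t$, and put $V_s=W_t^{-1}W_{t+s}$. The homotopy $F(\sigma,u)=V_{\sigma s}f(u)$ is admissible, so it has rank at most $r$ almost everywhere. Hence the $(r+1)$-current $F_\#([0,1]\times B_1)$ vanishes. The homotopy formula for Lipschitz maps [9, 4.1.9 and 4.1.14] gives

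$$
(V_s)_\#M-M=F_\#([0,1]\times\partial B_1).
$$

The right side is supported within $O(|s|)$ of $f(\partial B_1)$, which does not contain $f(0)$. Since $V_s$ is locally bi-Lipschitz, $V_sf(0)$ lies in the support of $(V_s)_\#M$. For small $s$ it therefore lies in the support of $M$. Consequently,

$$
W_{t+s}f(0)\in W_t(f(B_1))\quad\text{for all small }s .
$$

There are countably many words, and each parameter space is covered by countably many such neighborhoods. The orbit of $f(0)$, which is $\mathbb R^{2d}$, is thus covered by countably many Lipschitz images of $B_1$. This forces $r=2d$.

By reversibility, each factor $\Psi^{\pm1}$ moves the position by a proposal whose momentum is locally Lipschitz in the parameters. Restricting $f$ to a suitable $d$-dimensional subspace gives $n\ge1$ and a locally Lipschitz family $\mathbf p(u)$ such that $u\mapsto X_n(x_*,\mathbf p(u))$ has an invertible derivative at $0$.

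**Minorization.** By (D), there are balls $B_0,B$ and a bounded open neighborhood $O$ of $x_*$ such that $u\mapsto X_n(x,\mathbf p(u)+w)$ maps $B_0$ onto a superset of $B$, for every $x\in O$ and every small $w\in\mathbb R^{nd}$. These maps are uniformly Lipschitz. So for every Borel set $A$,

$$
\operatorname{Leb}\{u\in B_0:X_n(x,\mathbf p(u)+w)\in A\}\ge c\operatorname{Leb}(A\cap B).
$$

Integrate over $w$ and exchange the integrals. Within a fixed bounded set, the momenta leading from $x$ into $A$ then have measure at least $c'\operatorname{Leb}(A\cap B)$. The Gaussian density and the acceptance probabilities are bounded below on that set. Hence

$$
K^n(x,A)\ge c''\operatorname{Leb}(A\cap B)\qquad(x\in O).
$$

**Compact sets.** Every point of $O$ reaches $x_*$ in $2n$ proposals by passing through $B$. Every point of $\mathbb R^d$ has a neighborhood that a fixed sequence of momenta carries into $O$. So all points of a compact set $C$ reach $x_*$ in a bounded number of proposals. Since $x_*$ proposes itself, they reach it in exactly $m$ proposals for every large $m$.

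The probability of accepting $m$ proposals and ending in $O$ is then positive on $C$. It is lower semicontinuous by Fatou's lemma, so it is bounded below on $C$. Thus, for every large $m$,

$$
K^{m+n}(x,A)\ge c_m\operatorname{Leb}(A\cap B)\qquad(x\in C).
$$

The chain is therefore irreducible with respect to Lebesgue measure on $B$, it is aperiodic, and compact sets are small. An irreducible aperiodic chain on $\mathbb R^d$ with invariant law $\pi$ converges in total variation from $\pi$-almost every point [19, Theorem 4]. Convergence from almost every point of $B$ also gives Lebesgue-irreducibility. ∎

## Appendix C. The Geometry of a Resonance

This appendix proves Proposition 4.1. Rulings of degenerate gradient maps go back to Hartman and Nirenberg [10], with versions at low regularity in [22, 23, 24]. Our manifold need not be a graph, so we prove the form that we need.

Fix a resonant pair $(x,\lambda)$. By the area formula, $\operatorname{rank}DY<d$ almost everywhere. Running (1) backwards recovers $(q_0,q_1)$ as a locally Lipschitz function of $(Y,P)$. Hence $\Lambda$ is closed, and $\Phi$ is proper and bi-Lipschitz on bounded sets. By (2), increments of $S$ along a vertical segment in $\Lambda$ are quadratically small, so $S$ is constant on the segment.

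### C.1 Tangent planes

Equation (2) gives $\partial_aS=P\cdot\partial_aY$ almost everywhere. Taking the distributional curl, which is justified by mollifying $Y$, gives $\partial_aP\cdot\partial_bY=\partial_bP\cdot\partial_aY$ almost everywhere. Call $z$ *good* if $\Phi$ is differentiable there and these last identities hold. At a good point, put

$$
N(z)=(\operatorname{ran}DY(z))^\perp .
$$

The identities show that $DP$ maps $\ker DY$ into $N(z)$. This map is a bijection, because $D\Phi$ is injective and the dimensions agree. Since $\Phi$ is locally bi-Lipschitz, any segment in $\Lambda$ containing $\Phi(z)$ is tangent to $\operatorname{ran}D\Phi(z)$. We obtain:

**(V)** If $z$ is good, every vertical segment in $\Lambda$ containing $\Phi(z)$ has its direction in $N(z)$.

For $I\subset\{1,\dots,d\}$ with complement $J$, let $G=(Y_I,P_J)$. Call a good point *$I$-regular* if $\operatorname{rank}DY=\operatorname{rank}DY_I=|I|$. At such a point, $\ker DY_I=\ker DY$, and $n\mapsto n_J$ is a bijection from $N(z)$ to $\mathbb R^J$. It follows that $DG$ is invertible.

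Define the *local rank* $\rho(z)$ as the least $r$ such that $\operatorname{rank}DY\le r$ almost everywhere near $z$. Then $\rho<d$. The set $O_r=\{\rho\le r\}$ is open, and $\Sigma_r=\Phi(\{\rho>r\})$ is closed.

**Lemma C.1 (Typical slices).** *Let $|I|=r<d$, and let $V\subset\{0\}\times\mathbb R^J$ be a subspace of dimension $m\ge1$. For almost every $I$-regular $z_0$, the translate $V'=G(z_0)+V$ has these properties.*

*(a) $G^{-1}(V')$ has locally finite Hausdorff measure $\mathcal H^m$.*

*(b) $\mathcal H^m$-almost every point of $G^{-1}(V')\cap O_r$ is $I$-regular.*

*(c) For almost every $(\xi,\xi')\in V'\times V'$, any good points with $G(z)=\xi$, $G(z')=\xi'$ and $Y(z)=Y(z')$ satisfy $N(z)=N(z')$.*

*Proof.* Since $DG$ is invertible at $I$-regular points, the area formula reduces the claim to almost every translate $V'$.

Apply the coarea formula to $G$ modulo $V$. For almost every translate it gives (a). It also shows that $\mathcal H^m$-almost every point of the preimage avoids a prescribed null set and has surjective derivative modulo $V$. This surjectivity implies that $DY_I$ is onto. Since almost every point of $O_r$ is good with $\operatorname{rank}DY\le r$, we get (b).

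For (c), recall that two Lipschitz maps have equal derivatives almost everywhere on the set where they agree. The set where $\Phi$ is differentiable and $DG$ is invertible is a countable union of bounded Borel sets $A_i$ on which $G$ is bi-Lipschitz [9, 3.2.2]. Write $Y=g_i\circ G$ on $A_i$, with $g_i$ Lipschitz on $\mathbb R^d$. At almost every $z\in A_i$,

$$
\operatorname{ran}DY(z)=\operatorname{ran}Dg_i(G(z)).
$$

The points where this fails, together with the points outside all $A_i$, are mapped by $G$ into a Borel null set $Q$.

Call $(\xi,\xi')$ exceptional if either entry lies in $Q$, or if $g_i(\xi)=g_{i'}(\xi')$ for some $i,i'$ whose derivatives at these points exist and differ. Every nonexceptional pair satisfies (c). For each fixed $b$, the pair $(\xi,\xi+b)$ is exceptional only for a null set of $\xi$. Integrating over $b\in V$ and applying Fubini's theorem proves (c). ∎

### C.2 Rulings

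**Lemma C.2 (Vertical planes).** *Let $\rho(z)=r$. There is a vertical affine plane of dimension $d-r$ through $\Phi(z)$ with one of two properties. Either the whole plane lies in $\Lambda$, or a closed disc in it, of positive radius and centered at $\Phi(z)$, lies in $\Lambda$ and has a boundary point in $\Sigma_r$.*

*Proof.* Fix $|I|=r$ and $e\in\mathbb Q^J\setminus\{0\}$. Let $z_0\in O_r$ be $I$-regular and satisfy Lemma C.1 for $V=\mathbb R(0,e)$. Write $V'=G(z_0)+V$.

*Step 1: arcs are straight.* Let $\gamma$ be a rectifiable arc in $G^{-1}(V')\cap O_r$, parametrized injectively by length. By (b), $\gamma(t)$ is $I$-regular for almost every $t$. Since $Y_I\circ\gamma$ is constant and $\ker DY_I=\ker DY$ at these points, $Y\circ\gamma$ is constant.

Moreover, $(G\circ\gamma)'\ne0$ almost everywhere, so $G\circ\gamma$ pulls null subsets of $V'$ back to null sets. By (c), $N(\gamma(t))$ equals a fixed subspace for almost every $t$. The derivative $(P\circ\gamma)'$ lies in this subspace, and its $J$-part is parallel to $e$. These two conditions define a single line. Hence $\Phi\circ\gamma$ traces a vertical segment.

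*Step 2: segments continue.* Let $n\in N(z_0)$ satisfy $n_J=e$. Suppose the segment $\sigma=\Phi(z_0)+[0,1](0,n)$ misses $\Sigma_r$. We show that $\sigma\subset\Lambda$.

The set $\Phi^{-1}(\sigma)$ is a compact subset of $O_r$. Choose a bounded open set $O$ containing it, with $\overline O\subset O_r$. Define

$$
Z=\{w\in\overline O:G(w)\in G(z_0)+[0,\infty)(0,e)\},
$$

$$
Z_*=(Z\cap\partial O)\cup\{w\in Z\setminus\{z_0\}:G(w)=G(z_0)\}.
$$

Both sets are compact, because $z_0$ is an isolated solution of $G(w)=G(z_0)$.

We claim that the component of $z_0$ in $Z$ meets $Z_*$. This is the Leray–Schauder continuation argument. If it did not, then, since components of a compact metric space are intersections of clopen sets, some clopen subset $Z_0$ of $Z$ would contain $z_0$ and miss $Z_*$. Choose an open set $W$ with $\overline W\subset O$ and $\overline W\cap Z=Z_0\subset W$. The degree

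$$
\deg\bigl(G,W,G(z_0)+t(0,e)\bigr)
$$

is then constant for $t\ge0$. It equals $\pm1$ at $t=0$ and vanishes for large $t$, a contradiction.

Let $z_1\in Z_*$ lie in this component. By (a), the component has finite length. Any two points of a compact connected set of finite length are joined in it by a rectifiable arc [8, Lemma 3.12]. Step 1, property (V) and the definition of $Z$ give

$$
\Phi(z_1)=\Phi(z_0)+t(0,n)\quad\text{for some }t>0,
$$

with the intervening segment in $\Lambda$. Thus $G(z_1)\ne G(z_0)$, so $z_1\in\partial O$. Since $\Phi^{-1}(\sigma)\subset O$, we have $t>1$. Hence $\sigma\subset\Lambda$.

*Step 3: passage to every point.* Let $\rho(z)=r$. Every neighborhood of $z$ contains a set of positive measure on which $DY$ has rank $r$. So we can choose $z_j\to z$ in $O_r$, each $I$-regular for some $I$, to which Step 2 applies for every nonzero rational $e$. Pass to a subsequence with $N(z_j)\to N$.

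Suppose $n\in N\setminus\{0\}$ and $\Phi(z)+[0,1](0,n)$ misses $\Sigma_r$. Choose $n_j\in N(z_j)$ with rational $J$-part and $n_j\to n$. The segments $\Phi(z_j)+[0,1](0,n_j)$ eventually miss the closed set $\Sigma_r$, so they lie in $\Lambda$. Their limit lies in $\Lambda$ too.

If the plane $\Phi(z)+\{0\}\times N$ misses $\Sigma_r$, it therefore lies in $\Lambda$. Otherwise, take the disc whose radius is the distance from $\Phi(z)$ to the part of $\Sigma_r$ in this plane. ∎

### C.3 Proof of Proposition 4.1

**Part (i).** Apply Lemma C.2. If it gives a whole plane, follow any half-line in that plane. Otherwise, follow a radius to a point of higher local rank and repeat. The local rank can rise at most $d-1$ times. The action is constant on each piece.

**Part (ii).** Let $r=\max\rho$ and $\ell=d-r\ge1$. Then $O_r=\mathbb R^d$ and $\Sigma_r=\emptyset$. Choose $I$ with $|I|=r$ whose $I$-regular points have positive measure. Choose such a point $z_0$ satisfying Lemma C.1 for $V=\{0\}\times\mathbb R^J$. Put $y=Y(z_0)$ and $N=N(z_0)$.

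*The fiber over $y$.* Consider a vertical $\ell$-disc in $\Lambda$ over $y$. By (b), almost every point of the disc comes from an $I$-regular $z$. By (V), its direction is then $N(z)$, so it projects bijectively onto a set of positive measure in $\mathbb R^J$. By (c), any two such discs are parallel. Lemma C.2 gives one through $\Phi(z_0)$, so they all have direction $N$.

There is consequently no vertical $(\ell+1)$-disc in $\Lambda$ over $y$, since it would contain nonparallel $\ell$-discs. By Lemma C.2, every point of $\Lambda$ over $y$ has local rank $r$ and lies on a whole vertical plane in $\Lambda$ with direction $N$. Every vertical segment over $y$ is parallel to $N$, since otherwise these planes would sweep out an $(\ell+1)$-disc. In particular, the point $z'$ in the statement satisfies

$$
Y(z')=y,\qquad P(z')-P(z_0)\in N. \tag{4}
$$

*Moving back to $z_0$.* Let $z_j\to z'$. We construct $\hat z_j\to z_0$ with

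$$
Y(\hat z_j)=Y(z_j),\qquad S(\hat z_j)=S(z_j),\qquad P_J(\hat z_j)=P_J(z_0). \tag{5}
$$

Whenever $\rho(z_j)<r$, Lemma C.2 gives a vertical disc or plane of dimension at least $\ell+1$ centered at $\Phi(z_j)$. The radii must tend to zero, since otherwise a subsequence would give an $(\ell+1)$-disc over $y$. So for large $j$ we may replace $z_j$ by a point of higher local rank at distance $o(1)$, without changing $Y$ or $S$. After at most $r$ such rounds, $\rho(z_j)=r$ for all large $j$.

Now $\Phi(z_j)$ lies on a whole vertical $\ell$-plane in $\Lambda$. Every limit of these planes lies over $y$, so their directions converge to $N$. For large $j$, each plane therefore contains a unique point $\Phi(\hat z_j)$ with $P_J(\hat z_j)=P_J(z_0)$. By (4), these points converge to $\Phi(z_0)$. This proves (5).

*The estimate.* Since $DG(z_0)$ is invertible, (5) gives, for large $j$,

$$
|\hat z_j-z_0|\le C|G(\hat z_j)-G(z_0)|\le C|Y(z_j)-y| .
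$$

Equation (2), applied to $z_0$ and $\hat z_j$, then gives

$$
S(z_j)-S(z_0)=P(z_0)\cdot(Y(z_j)-y)+O(|Y(z_j)-y|^2).
$$

Finally, $P(z')-P(z_0)$ is orthogonal to $\operatorname{ran}DY(z_0)$ by (4). Differentiability at $z_0$ gives

$$
(P(z')-P(z_0))\cdot(Y(\hat z_j)-y)=o(|\hat z_j-z_0|)=o(|Y(z_j)-y|).
$$

Together, the last two displays prove (3). ∎
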